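# The Computational Advantage of Observable Operator Models over Hidden Markov Models of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) arise from hidden Markov models (HMMs) by allowing negative parameters, and they can be learnt by linear algebra, for instance with the *constructive error controlling* (CEC) algorithm. We show that this relaxation is computationally essential even when the data come from a small HMM. We consider stationary HMMs with at most $n$ states and symbols whose matrix of pair probabilities reveals the OOM dimension and is well conditioned. CEC learns every such source in polynomial time. Under the randomized exponential time hypothesis, no polynomial-time algorithm can output an HMM, *with any number of states*, that comes within total variation distance $0.99$ of the source on strings of length $n$. Time $n^{(\log n)^{1-o(1)}}$ is needed. If the rank condition may fail by an exponentially small amount, which does not disturb CEC, then the lower bound rises to $\exp(n^{\Omega(1)})$ under the tensor PCA hypothesis. Both bounds persist when the learner is handed the OOM.

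**Keywords:** Observable operator model, hidden Markov model, proper learning, computational complexity

## 1 Introduction

Observable operator models (Jaeger, 2000) compute string probabilities by the same matrix products as hidden Markov models, but their matrices may have negative entries. This permits learning without a search for hidden states. Work on the resulting learning equations led to the CEC algorithm of Zhao, Jaeger and Thon (2009), which minimizes an error bound in closed form. Closely related spectral algorithms have polynomial sample bounds on well-conditioned sources (Hsu et al., 2012; Siddiqi et al., 2010).

The relaxation has a price: the learnt model may assign negative probabilities, and it has no hidden states to interpret. The case for paying this price rests on the belief that HMMs admit no comparable algorithm. We ask whether that belief is correct. Suppose that the source is a small HMM and that CEC learns it easily. Can one also find an accurate HMM efficiently, perhaps with many more states?

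In the cases understood so far, one can. Full-rank HMMs can be recovered from their moments (Mossel and Roch, 2006; Anandkumar et al., 2012), and Huang et al. (2016) showed that for almost all HMMs, finding an HMM and finding an OOM have comparable complexity. For HMMs of reduced rank, Siddiqi et al. (2010) learnt the operators and left the recovery of stochastic matrices open.

Known negative results do not decide the question. Some OOMs have no small HMM (Jaeger, 2000; see also Glasser et al., 2019), but our source has one by assumption. The hardness of likelihood maximization (Abe and Warmuth, 1992) and of nonnegative matrix factorization (Vavasis, 2009) concerns models of a prescribed size. Reductions from noisy parity (Kearns et al., 1994; Mossel and Roch, 2006) obstruct OOM learners as well.

In this article we prove, under two established hardness hypotheses, that the answer is no. There are hidden Markov sources which CEC learns in polynomial time from triples of consecutive symbols, and on which every efficient learner that outputs an HMM fails. This covers expectation-maximization (EM) with any efficient initialization and any polynomial number of states, iterations and restarts. Size-independent hardness of this kind is known in concept learning (Alekhnovich et al., 2008). We know of no earlier such separation between OOMs and HMMs.

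The proof compares how the two models represent a three-way correlation. An OOM can store the correlation tensor entry by entry. An HMM with $N$ states must decompose it into rank-one tensors of total weight $O(\log^{3/2}N)$. Additional states therefore help very little, and we construct sources for which any such decomposition solves a hard problem.

Section 2 recalls CEC and defines the sources. Section 3 states the main theorem and shows how to read a tensor decomposition off an HMM. Section 4 derives the two lower bounds, and Section 5 concludes.

## 2 The CEC Algorithm and Regular Sources

Let $O$ be an alphabet of size $\ell$. An $m$-dimensional OOM consists of a row vector $\sigma$, matrices $\tau_a$ for $a\in O$, and a column vector $w$. We require $\sigma w=1$, $\sigma\tau=\sigma$ and $\tau w=w$, where $\tau=\sum_a\tau_a$. To a string $\bar a=a_1\dots a_t$ the model assigns the possibly negative value
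$$P(\bar a)=\sigma\tau_{a_t}\cdots\tau_{a_1}w=:\sigma\tau_{\bar a}w .$$
An HMM is such a model with $\sigma=\mathbf 1^{\mathsf T}$ and nonnegative $\tau_a$ and $w$, except that we do not insist on $\tau w=w$. It emits symbols on transitions. Moving the emissions to the states multiplies their number by at most $\ell$, which does not affect our results.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. With basic strings of length one, CEC processes a training sequence of length $T$ as follows.

1. Let $[\hat V]_{bc}$ and $[\hat W_a]_{bc}$ be the relative frequencies of the strings $cb$ and $cab$ over the starting positions $1,\dots,T-2$.
2. Find $C\in\mathbb R^{m\times\ell}$ and $Q\in\mathbb R^{\ell\times m}$ which solve
$$\min\{\kappa_2=\|C\|\,\|Q\|_2\ :\ \mathbf 1_m^{\mathsf T}C=\mathbf 1_\ell^{\mathsf T},\ C\hat VQ=I_m\}. \tag{1}$$
3. Output $\hat\sigma=\mathbf 1_m^{\mathsf T}$, the operators $\hat\tau_a=C\hat W_aQ$, and the fixed vector $\hat w$ of $\sum_a\hat\tau_a$ with $\hat\sigma\hat w=1$.

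Zhao et al. (2009) solve (1) by one singular value decomposition and one symmetric eigenproblem.

For $n\ge2$ and $\eta\ge0$, we call a stationary ergodic process $P$ **$(n,\eta)$-regular** if it has the following properties.

- **(R1)** $P$ is generated by an HMM with at most $n$ states and $n$ symbols.
- **(R2)** For all strings $\bar a,\bar b$ of length at most three and all $t$,
$$\Big|\sum_{j=0}^{t-1}\big[P(\bar a*^j\bar b)-P(\bar a)P(\bar b)\big]\Big|\le n,$$
where $*^j$ stands for $j$ unspecified symbols.
- **(R3)** There is an OOM $P_0$, of some dimension $m$, whose pair matrix $V_0=[P_0(cb)]_{b,c}$ has $m$ singular values of size at least $1/n$, and which satisfies $\sum_{\bar a\in O^t}|P(\bar a)-P_0(\bar a)|\le t\eta$ for all $t\le1/\eta$.

Condition (R2) makes the frequencies converge quickly. For $\eta=0$ we have $P=P_0$, and (R3) is the usual conditioning assumption of spectral learning.

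**Proposition 1** *There is an absolute constant $c$ with the following property. Let $P$ be $(n,\eta)$-regular, let $t\ge1$ and $0<\varepsilon<1$, and suppose that $\eta\le\varepsilon(nt)^{-c}$ and $T\ge(nt)^c\varepsilon^{-2}$. With probability at least $0.99$, exactly $m$ singular values of $\hat V$ exceed $1/(2n)$, and CEC with this dimension returns a model $\hat P$ such that*
$$\sum_{\bar a\in O^t}|\hat P(\bar a)-P(\bar a)|\le\varepsilon .$$

This is a perturbation bound of the kind proved by Hsu et al. (2012). Appendix A.1 gives the argument for CEC.

## 3 The Cost of Nonnegative Parameters

An *HMM learner* for the $(n,\eta)$-regular processes is a randomized algorithm that receives $n$, the alphabet, and a training sequence from any such process $P$. With probability at least $1/2$ it must write down an HMM $\tilde P$ with rational parameters such that
$$\tfrac12\sum_{\bar a\in O^n}|\tilde P(\bar a)-P(\bar a)|\le0.99 . \tag{2}$$
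The amount of training data and the number of states of $\tilde P$ are limited only by the running time.

For a tensor $A\in\mathbb R^{d\times d\times d}$ we write $A(a,b,c)=\langle A,a\otimes b\otimes c\rangle$. An *atom* is a tensor product of three unit vectors. A *random atom* has independent, uniformly distributed factors. The maximum of $|\langle A,u\rangle|$ over atoms $u$ is denoted by $\|A\|_{\rm inj}$. We use two hypotheses.

- The *randomized exponential time hypothesis* (ETH) says that no bounded-error algorithm decides 3SAT instances with $\nu$ clauses in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).
- Let $G$ have independent standard Gaussian entries and let $v$ be a random atom. The *tensor PCA hypothesis* says that, for some $c>0$, no algorithm with running time $\exp(d^c)$ distinguishes $d^{0.7}v+G$ from $G$ with error probability tending to zero. The model is due to Richard and Montanari (2014). Known polynomial-time methods need signal strength about $d^{3/4}$. See Kunisky et al. (2019) for evidence that smaller powers of $d$ require time $\exp(d^{\Omega(1)})$.

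**Theorem**

*(a) Under ETH, there is a constant $c$ such that no HMM learner for the $(n,0)$-regular processes runs in time $n^{\log n/(\log\log n)^c}$.*

*(b) Under the tensor PCA hypothesis, there is a constant $c>0$ such that no HMM learner for the $(n,\exp(-n^c))$-regular processes runs in time $\exp(n^c)$.*

*Both statements remain true if the learner is also given the parameters of the OOM $P_0$.*

By Proposition 1, CEC learns both classes in polynomial time, at every polynomial horizon and to every inverse-polynomial accuracy. The rest of this section develops the reduction shared by (a) and (b). Throughout, $d$ is sufficiently large.

**From densities to regular sources.** Put $B=3d$, and split $z\in\{\pm1\}^B$ into consecutive thirds $z^{(1)},z^{(2)},z^{(3)}$. Densities and the mean $\mathbb E_z$ refer to the uniform measure. Let $\mathcal S$ be the family of subsets of $[B]=\{1,\dots,B\}$ with at most six elements. Put $L=|\mathcal S|\le B^6$ and $z^S=\prod_{i\in S}z_i$.

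We call $(g,g_0)$ a *$\delta$-pair* if the following hold.

- $g$ is a probability density that can be sampled bit by bit by a time-dependent HMM with at most $B^7$ states.
- $g_0$ is a polynomial of degree at most six with $\mathbb E_zg_0=1$.
- $\mathbb E_z|g-g_0|\le\delta$.

A *record* is a string $z$ together with a label $(S,b)\in\mathcal S\times\{\pm1\}$, drawn with probability
$$\frac{2^{-B}}{2L}\cdot\frac{g(z)+1+bz^S}{2}. \tag{3}$$
The source $P[g]$ is a sequence of independent *episodes* of length $B$, started at a uniformly random phase. An episode begins by drawing a record. At step $s=1,\dots,B$ it does one of two things.

- With probability $1-1/B$, it emits $(s,z_s)$.
- With probability $1/B$, it performs a *cut*. It draws a fresh record, with string $z'$, and a uniform $I\in\mathcal S$. It puts $b'=(z')^I$ if $I\subseteq[s]$, and lets $b'$ be a fair sign otherwise. It emits $(s,S,b,I,b')$, where $(S,b)$ is the old label, and continues with the fresh record.

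The cuts make the whole OOM state visible in the pair statistics.

**Proposition 2** *There is an absolute integer $c_0\ge10$ such that $P[g]$ is $(B^{c_0},4B\delta)$-regular for every $\delta$-pair $(g,g_0)$. The OOM $P_0$ can be computed from $g_0$ in polynomial time.*

The proof is in Appendix A.2. From now on, $n=B^{c_0}$.

**From HMMs to tensor decompositions.** Define the correlation tensor
$$\Phi(g_0)=\mathbb E_z\big[g_0(z)\,z^{(1)}\otimes z^{(2)}\otimes z^{(3)}\big].$$
An output of $P[g]$ of length $n$ consists of an initial piece that ends with the first step numbered $B$, then $k=n/B-1$ complete episodes, and then a remainder. A *history* is the initial piece followed by fewer than $k$ complete episodes.

---

**Algorithm 1: Extracting atoms from an HMM learner**

**Input:** the coefficients of $g_0$.

**Procedure:** repeat the following 1000 times.

1. Run the learner on simulated output of $P[g]$ to obtain an HMM $\tilde P$.
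2. Simulate a further string of length $n$. For each of its histories $h$ with $\tilde P(h)>0$, and each pair $j$ of states of $\tilde P$:

   a. Condition $\tilde P$ on $h$, on the next $B$ symbols having the form $(1,z_1)\dots(B,z_B)$, and on the states after $d$ and $2d$ of these symbols being $j$.

   b. Compute the conditional means $\mu_j^i$ of $z^{(i)}$ for $i=1,2,3$.

   c. Normalize $\mu_j^1\otimes\mu_j^2\otimes\mu_j^3$ and add it to a list $\mathcal L$. Null events and zero tensors are skipped.

**Output:** the list $\mathcal L$.

---

**Proposition 3** *Suppose that an HMM learner for the $(n,\eta)$-regular processes runs in time $N\ge n$. Let $(g,g_0)$ be a $\delta$-pair with $4B\delta\le\eta$ and $\delta\le N^{-3}$. Then Algorithm 1 runs in time $N^{O(1)}$. With probability at least $0.9$, its output satisfies*
$$\max_{u\in\mathcal L}|\langle A,u\rangle|\ \ge\ \frac{\langle A,\Phi(g_0)\rangle-d^{-2}\|A\|}{c_1(\ln N)^{3/2}} \tag{4}$$
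*for every tensor $A$, where $c_1$ is an absolute constant and an empty maximum is zero.*

*Proof:* The coefficients of $g_0$ have absolute value at most $1+\delta$, so $g_0\le2L$. Rejection sampling therefore produces the density proportional to $\max(g_0,0)$, which is within $2\delta$ of $g$ in $L^1$. We need $O(N)$ records, so the simulation changes all probabilities by $o(1)$. If the learner asks for $P_0$, Proposition 2 supplies it. The model $\tilde P$ has at most $N$ states, and forward–backward recursions compute the means in time $N^{O(1)}$.

We first find a history after which $\tilde P$ is accurate. Assume (2), and let $P_1$ be the law of one episode. Call $h$ *good* if $\tilde P(h)>0$ and
$$\sum_{\bar e\in O^B}\sqrt{P_1(\bar e)\,\tilde P(\bar e\mid h)}\ \ge\ 1-10/k .$$
Sum $\sqrt{P\tilde P}$ over the strings of length $n$ that have no good history, starting from the right. The remainder and the initial piece each contribute a factor at most one, by the Cauchy–Schwarz inequality. Each episode contributes a factor at most $1-10/k$. The sum is therefore at most $e^{-10}$.

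On the other hand, (2) gives $\sum\min(P,\tilde P)\ge0.01$. Hence a string drawn from $P$ has a good history with probability at least $0.009$. With probability at least $0.9$, one of the 1000 rounds finds such a history.

Fix a good $h$. The standard comparison of Hellinger and total variation distance gives
$$\|P_1-\tilde P(\cdot\mid h)\|_1\le2\sqrt{20/k}=O(B^{-9/2}).$$
Define the nonnegative measure
$$\xi(z)=(1-1/B)^{-B}\,\tilde P\big((1,z_1)\dots(B,z_B)\mid h\big).$$
The prefactor is at most four. By (3), an episode without cuts has density $(1+g)/2$. Consequently
$$\varepsilon_1:=\sum_z\big|\xi(z)-2^{-B}(1+g_0(z))/2\big|=O(B^{-9/2}). \tag{5}$$

Split $\xi=\sum_j\xi_j$ according to the pair $j$ of hidden states, and let $q_j$ be the mass of $\xi_j$. By the Markov property, $\xi_j$ is a product measure over the three thirds. Thus (5) yields
$$\Big\|\sum_jq_j\,\mu_j^1\otimes\mu_j^2\otimes\mu_j^3-\tfrac12\Phi(g_0)\Big\|\le d^{3/2}\varepsilon_1\le\tfrac12d^{-2}. \tag{6}$$

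It remains to bound the weight of this decomposition. Put $e_j=\sum_z(\xi_j(z)-2L\,2^{-B})_+$. Because the $\xi_j$ are nonnegative,
$$\sum_je_j\le\sum_z\big(\xi(z)-2L\,2^{-B}\big)_+\le\varepsilon_1 .$$
Let $\zeta=\sqrt{8\ln N}$. For every unit vector $x$, Hoeffding's inequality gives
$$\xi_j\{\langle x,z^{(i)}\rangle>\zeta\}\le\min\{q_j,\ 2LN^{-4}+e_j\}=:q_j\theta_j .$$
Since $\langle x,z^{(i)}\rangle\le\sqrt d$, it follows that $\|\mu_j^i\|\le\zeta+\sqrt d\,\theta_j$. There are at most $N^2$ pairs, and $\theta_j\le1$. Therefore
$$\sum_jq_j\prod_{i=1}^3\|\mu_j^i\|\le4\zeta^3\sum_jq_j+4d^{3/2}\big(2LN^{-2}+\varepsilon_1\big)=O\big((\ln N)^{3/2}\big).$$
Taking the inner product of the decomposition in (6) with $A$ proves (4). □

## 4 Hardness Results

We now construct polynomials $g_0$ that are easy to write down and for which (4) solves a hard problem. The small HMM behind $g_0$ has to exist, but the reductions never construct it. Algorithm 1 is always run with a clock, so it also halts on inputs that do not come from a $\delta$-pair.

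**Sources from satisfiability: proof of (a).** Take a 3SAT instance with $\nu$ clauses. By the PCP theorem of Dinur (2007) and the occurrence reduction of Papadimitriou and Yannakakis (1991), it can be converted in polynomial time into a 3CNF formula with the following properties.

- The formula has between $\nu$ and $\nu(\log\nu)^{O(1)}$ clauses.
- Each variable occurs in $O(1)$ clauses.
- If the instance is satisfiable, so is the formula. Otherwise every assignment violates a constant fraction of its clauses.

We first encode the formula so that small parts of a random solution can be simulated without knowing any solution. The encoding uses secret sharing in the manner of Kilian (1988) and Ishai et al. (2003). The idea of using such a simulation to write down the moments of an unknown witness comes from Broadbent and Grilo (2022).

Over $\mathbb F_2$, write each variable as a sum $x=x_1+\dots+x_{13}$ of *shares*. A clause with $e\le3$ variables is satisfied exactly when $\prod_x(x+\iota_x)=0$, for suitable constants $\iota_x$. Within this clause, absorb $\iota_x$ into the first share and expand. The product becomes $\sum_if_i$, with $13^e$ terms, each of which depends on one share of each variable.

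For each clause, introduce a $13^e\times13$ array $Y$ of new unknowns and the equations
$$\sum_jY_{ij}=f_i\ \text{ for every row }i,\qquad\sum_iY_{ij}=0\ \text{ for every column }j. \tag{7}$$
These are solvable in $Y$ exactly when $\sum_if_i=0$. Let $M$ be the total number of equations. Each involves $O(1)$ unknowns, and each unknown occurs in $O(1)$ equations. In the unsatisfiable case, at most $(1-\beta)M$ equations can hold together, for a constant $\beta>0$.

In the satisfiable case, fix a satisfying assignment. Draw its shares uniformly, and then draw each array uniformly subject to (7). Call the resulting random solution $\pi$.

**Proposition 4** *Let $U$ be a set of equations such that, for every variable $x$, at most 12 members of $U$ belong to clauses containing $x$. Then the law of $\pi$ on the unknowns occurring in $U$ can be computed exactly, from the formula alone, in time $2^{O(|U|)}\nu^{O(1)}$.*

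The proof is in Appendix A.3.

Next we build a tensor that recognizes solutions. We follow the protocols for unentangled quantum proofs of Aaronson et al. (2009), Chen and Drucker (2010), and Harrow and Montanaro (2013), using the conflict graph of Feige et al. (1996).

A *view* is an equation together with a satisfying assignment of its unknowns. Let $\mathcal V$ be the set of views. Two views *clash* if they are equal or give different values to a common unknown. Put
$$R=\lceil\ln^2\nu\rceil,\qquad r=2R^2\lceil\sqrt M\,\rceil,\qquad d=|\mathcal V|^{2Rr}.$$
An $r$-tuple of views *passes* if at most $(1+\beta/2)\binom r2/M$ of its pairs clash. Let $\Pi$ be the coordinate projection of $(\mathbb R^{\mathcal V})^{\otimes r}$ onto the passing tuples, and let $\mathrm{Sym}$ average over all permutations of tensor factors. Define
$$A_0(a,b,c)=\langle c,\mathrm{Sym}(\Pi a\otimes\Pi b)\rangle,\qquad a,b\in(\mathbb R^{\mathcal V})^{\otimes r},\quad c\in(\mathbb R^{\mathcal V})^{\otimes2r}.$$
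Let $A$ be the $R$-th Kronecker power of $A_0$, padded with zeros to format $d\times d\times d$. It is computable in time $d^{O(1)}$. Finally, let $\psi_\pi\in\mathbb R^{\mathcal V}$ equal $M^{-1/2}$ on the $M$ views that agree with $\pi$, and zero elsewhere.

**Proposition 5** *We always have $\|A\|_{\rm inj}\le1$. For every solution $\pi$,*
$$A\big(\psi_\pi^{\otimes Rr},\psi_\pi^{\otimes Rr},\psi_\pi^{\otimes2Rr}\big)=1-O(1/R).$$
*If the formula is unsatisfiable and $\nu$ is large, then $\|A\|_{\rm inj}\le0.99^R$.*

The proof is in Appendix A.4.

Suppose that the formula is satisfiable. Call a tuple of views *spread* if, for every variable $x$, at most two of its entries come from clauses containing $x$. Obtain $a_\pi^1,a_\pi^2,a_\pi^3\in\mathbb R^d$ from the three vectors in Proposition 5 by setting the coordinates of non-spread tuples to zero.

The squared norm removed is the probability that at most $2Rr$ independent uniform equations are not spread. It does not depend on $\pi$, and it is $O(M(Rr/M)^3)=o(1)$. Hence $A(a_\pi^1,a_\pi^2,a_\pi^3)=1-o(1)$.

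Let $(s_1,s_2,s_3)$ be uniform among the sign triples with product one, and put
$$g(z)=\mathbb E_{\pi,s}\prod_{i=1}^3\frac{\big(1+s_i\langle a_\pi^i,z^{(i)}\rangle\big)^2}{1+\|a_\pi^i\|^2}. \tag{8}$$
This function has three properties.

- *$(g,g)$ is a $0$-pair.* Each product in (8) is a probability density of degree at most six. By Carathéodory's theorem, $g$ is a mixture of at most $L$ of them. Within one factor, the law of the next bit depends on the earlier bits only through the partial sum of $\langle a_\pi^i,z^{(i)}\rangle$. The nonzero entries of $a_\pi^i$ are equal, so this sum has at most $2d+1$ values. Thus $L(2d+1)\le B^7$ states suffice.

- *The coefficients of $g$ are computable in time $d^{O(1)}$.* They are explicit linear combinations of expected products of at most six entries of the vectors $a_\pi^i$. Each nonzero expectation is a known constant times the probability that $\pi$ agrees with at most six spread tuples. These tuples contain $O(Rr)$ equations, at most 12 for each variable, so Proposition 4 applies.

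- *$\langle A,\Phi(g)\rangle=1-o(1)$.* Indeed, the $i$-th factor in (8) has mean vector $2s_ia_\pi^i/(1+\|a_\pi^i\|^2)$, and $\|a_\pi^i\|\to1$.

Now let the learner run in time $N=n^{\log n/(\log\log n)^c}$. Since $\sqrt\nu\le\log n\le\sqrt\nu(\log\nu)^{O(1)}$, a sufficiently large $c$ gives $N=2^{o(\nu)}$.

On an arbitrary instance, carry out the computation of $g$ and run Algorithm 1. Accept if some $u\in\mathcal L$ has $|\langle A,u\rangle|>0.99^R$. An unsatisfiable instance is never accepted, by Proposition 5. For a satisfiable instance, (4) provides with probability at least $0.9$ an atom of value $\Omega(\nu^{-3/2})$, whereas $0.99^R=\nu^{-\Omega(\log\nu)}$. The total time is $2^{o(\nu)}$, contradicting ETH. □

**Sources from tensor PCA: proof of (b).** Here we hide the unknown spike among many spikes of our own. Their sum has a light decomposition, and every light decomposition exposes one of the spikes.

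Put $K=\lceil d^{1.9}\rceil$. Let $v_1,\dots,v_K$ be independent random atoms, and now let $A=\sum_jv_j$.

**Proposition 6** *With probability $1-o(1)$, every atom $u$ satisfies*
$$|\langle A,u\rangle|\le O(\ln^2d)\Big(\max_j|\langle v_j,u\rangle|^{1/3}+\sqrt K/d\Big).$$

The proof is in Appendix A.5.

Put $\gamma=1/\ln d$, $\lambda=\gamma d^{0.7}$ and $\rho=d^{0.002}$. For an independent standard Gaussian tensor $G'$, define
$$X=\frac{\lambda A+G'}{2K\lambda},\qquad g_0(z)=1+\rho^{-3}X\big(z^{(1)},z^{(2)},z^{(3)}\big). \tag{9}$$
Splitting $G'$ into its $d^2$ fibres expresses it by atoms of total weight at most $d\|G'\|$. With probability $1-o(1)$, this is at most $2d^{5/2}\le K\lambda$. In that case $X$ lies in the convex hull of the atoms.

Every unit vector is a convex combination of vectors in $d^{-1}\mathbb Z^d$ of norm at most two. By Carathéodory's theorem, $X$ is therefore a convex combination $\sum_jp_j\,a_j^1\otimes a_j^2\otimes a_j^3$ of at most $d^3+1$ products of such vectors. Let $\chi$ clip a real number to $[-1,1]$. With the signs $s$ as in (8), put
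$$g(z)=\sum_jp_j\,\mathbb E_s\prod_{i=1}^3\Big(1+s_i\,\chi\big(\langle a_j^i,z^{(i)}\rangle/\rho\big)\Big).$$
Each factor is a density because $\chi$ is odd. Its partial sums take $O(d^{3/2})$ values, so $g$ has a sampler with $O(d^{9/2})\le B^7$ states. Without clipping, $g$ would equal $g_0$. By Hoeffding's inequality, $(g,g_0)$ is therefore a $\delta$-pair with
$$\delta=O\big(d^{3/2}e^{-\rho^2/8}\big)\le\exp(-d^{0.003}).$$
The bound survives rounding the coefficients of $g_0$ to $B$ binary digits.

Suppose that the learner runs in time $N=\exp(n^c)$, where $c$ is so small that $n^c\le d^{0.002}$. Then Proposition 3 applies. The variable $\|A\|^2$ has mean $K$ and variance at most $2K^2/d^3$, and $\langle A,G'\rangle$ has mean zero and variance $K$. Hence, with probability $1-o(1)$, we have $\|A\|\le d$ and $\langle A,X\rangle\ge1/3$.

Since $\Phi(g_0)=\rho^{-3}X$, inequality (4) gives an atom $u\in\mathcal L$ with $|\langle A,u\rangle|\ge d^{-0.01}$. As $\sqrt K/d=O(d^{-0.05})$, Proposition 6 implies that
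$$|\langle v_j,u\rangle|\ge d^{-0.04}\quad\text{for some }j\text{ and some }u\in\mathcal L, \tag{10}$$
with probability $0.9-o(1)$ or more. The input of Algorithm 1 is symmetric in the spikes. Thus (10) holds for $j=1$ with probability at least $1/(2K)$.

Now let $Y=d^{0.7}v+G$ be given. One *trial* proceeds as follows.

1. Draw a fresh Gaussian tensor $G''$ and form $\gamma Y+\sqrt{1-\gamma^2}\,G''=\lambda v+G'$.
2. Apply independent uniformly random orthogonal maps to the three tensor factors.
3. Add $\lambda(v_2+\dots+v_K)$, form (9), and run Algorithm 1.
4. Undo the orthogonal maps on the output atoms.

Call the trial successful if it outputs an atom $u$ with $|\langle v,u\rangle|\ge d^{-0.04}$. For each fixed $v$, the success probability $p$ is at least $1/(2K)$.

Repeated trials share the noise $G$, so we need this probability conditionally on $G$. Let $f(G')\in[0,1]$ be the success probability given $G'$. The success probability given $G$ is then $U_\gamma f(G)$, where $U_\gamma$ is the Gaussian noise operator. Nelson's (1973) inequality $\|U_\gamma f\|_{L^2}\le\|f\|_{L^{1+\gamma^2}}$ yields
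$$\mathbb E(U_\gamma f)^2\le p^{2/(1+\gamma^2)}\le p^2(2K)^{2\gamma^2}=(1+o(1))\,p^2 .$$
Since $\mathbb E\,U_\gamma f=p$, we have $U_\gamma f(G)\ge p/2$ with probability $1-o(1)$. Hence one of $d^2$ trials succeeds with probability $1-o(1)$.

Declare a spike present if some output atom has $|\langle Y,u\rangle|\ge d^{0.6}$. A standard net argument gives $\|G\|_{\rm inj}=O(\sqrt d)$ with probability $1-o(1)$. So pure noise is rejected, while a successful trial gives a value of at least $d^{0.66}-O(\sqrt d)$. The running time is $\exp(O(n^c))$, which contradicts the hypothesis when $c$ is small enough. □

## 5 Conclusions and Discussion

We have shown that, under the stated hypotheses, the advantage of OOM learning cannot be matched within the class of HMMs. In particular:

- No efficient variant of EM, or of any other method that outputs an HMM, has the guarantee that CEC has on regular sources. Adding hidden states does not change this.
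- The negative probability problem cannot in general be solved by converting a learnt OOM into an HMM. The conversion is hard even if the OOM is exact and valid, a small equivalent HMM is known to exist, and a crude approximation would suffice.
- The equal difficulty of the two realization problems for generic HMMs (Huang et al., 2016) does not extend to all well-conditioned sources.

Several questions remain open.

- Does an exponential lower bound hold for $\eta=0$, or follow from $\mathrm{NP}$-hardness?
- Do the norm-OOMs of Zhao and Jaeger (2007), which are nonnegative by design, face a similar obstacle? Proposition 3 does not apply to them, because their parameters can cancel.
- Our criterion concerns whole strings, and it forces only an inverse-polynomial loss in log-likelihood per symbol. A constant loss per symbol is attainable by Markov chains of logarithmic order (Sharan et al., 2018), which have quasi-polynomial size. Can an HMM with such a loss be found in polynomial time for every regular source?

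## A Proofs

### A.1 Proof of Proposition 1

Here $\lesssim$ hides factors polynomial in $n$. Let $(\sigma,\{\tau_a\},w)$ represent $P_0$. Let $F$ have rows $\sigma\tau_b$, and let $H$ have columns $\tau_cw$. Then $V_0=FH$, $\mathbf 1^{\mathsf T}F=\sigma$ and $H\mathbf 1=w$.

By (R3), in the basis given by the singular value decomposition of $V_0$, the matrices $F,H$ and their pseudo-inverses have norm $\lesssim1$. The entries of $F\tau_{\bar a}H$ are $P_0(c\bar ab)$. Therefore
$$\sum_{\bar a\in O^s}\|\tau_{\bar a}\|_2\lesssim1\qquad(s+2\le1/\eta). \tag{11}$$

Put $E=\hat V-V_0$ and $E_a=\hat W_a-F\tau_aH$. By (R2), every frequency has variance $O(n/T)$. So with probability at least $0.99$, all these matrices have norm at most some $\varepsilon_0\lesssim T^{-1/2}+\eta$. Choosing $c$ large makes $\varepsilon_0/\varepsilon$ smaller than any required inverse polynomial in $nt$. The claim about singular values then follows from Weyl's inequality.

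We next bound the minimum in (1). Let $X_0$ be a multiple of an orthogonal matrix with $\mathbf 1_m^{\mathsf T}X_0=\sigma$. Since $\sigma w=1$, both $X_0$ and its inverse have norm $\lesssim1$. The matrices
$$C_0=X_0F^\dagger+\tfrac1m\mathbf 1_m\mathbf 1_\ell^{\mathsf T}(I-FF^\dagger),\qquad Q_0=H^\dagger X_0^{-1}$$
satisfy $\mathbf 1_m^{\mathsf T}C_0=\mathbf 1_\ell^{\mathsf T}$ and $C_0V_0Q_0=I$. Thus $(C_0,\,Q_0(C_0\hat VQ_0)^{-1})$ is feasible, and the minimizer $(C,Q)$ has $\kappa_2\lesssim1$.

Put $X=CF$. Since $XHQ=I-CEQ$, we have $X^{-1}=HQ(I-CEQ)^{-1}$. Hence $X^{-1}C$ and $QX$ have norm $\lesssim1$. Moreover $\hat\sigma X=\sigma$, and
$$\tilde\tau_a:=X^{-1}\hat\tau_aX=\tau_a-\tau_aX^{-1}CEQX+X^{-1}CE_aQX .$$
So $\sum_a\|\tilde\tau_a-\tau_a\|_2\lesssim\varepsilon_0$. Expand a product of the $\tilde\tau_a$ in these differences, and apply (11) to each unperturbed stretch. This gives
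$$\sum_{\bar a\in O^s}\|\tilde\tau_{\bar a}-\tau_{\bar a}\|_2\lesssim s\varepsilon_0 \tag{12}$$
for $s$ up to any prescribed polynomial in $nt$, provided $c$ is large.

It remains to control the initial vector. Put $\tilde\tau=\sum_a\tilde\tau_a$. The counts satisfy $\mathbf 1^{\mathsf T}\sum_a\hat W_a=\mathbf 1^{\mathsf T}\hat V$, so $\sigma\tilde\tau=\sigma$. The entries of $F(\tau^j-w\sigma)H$ are $P_0(c*^jb)-P_0(c)P_0(b)$. By (R2), (R3) and (12), the average $Z=\frac1s\sum_{j<s}\tilde\tau^j$ therefore satisfies
$$\|Z-w\sigma\|_2\lesssim1/s+s(\eta+\varepsilon_0).$$
For a suitable $s$ polynomial in $n$, the left side is at most $1/2$.

The subspace $\ker\sigma$ is invariant, and $I-Z=(I-\tilde\tau)\cdot\frac1s\sum_{j<s}\sum_{i<j}\tilde\tau^i$. Hence $I-\tilde\tau$ has an inverse of norm $\lesssim1$ on $\ker\sigma$. The normalized fixed vector $\tilde w=X^{-1}\hat w$ thus exists, is unique, and satisfies
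$$\|\tilde w-w\|=\|(I-\tilde\tau)^{-1}(\tilde\tau-\tau)w\|\lesssim\varepsilon_0 .$$
Together with (11), (12) and (R3), this bounds the total error by a quantity $\lesssim t(\varepsilon_0+\eta)$. □

### A.2 Proof of Proposition 2

The law (3) is an equal mixture of two laws. One samples $z$ from $g$ and appends a uniform label. The other chooses $S$, samples uniform bits, and tracks their parity on $S$. A record therefore has a sequential sampler with at most $B^7+2L$ states.

Take as hidden state the step number together with the state of this sampler. A cut silently finishes the old sampler and runs a fresh one for $s$ steps, so it is a valid HMM transition. The alphabet has $O(BL^2)$ symbols. This gives (R1) for large $c_0$. Stationarity and ergodicity follow from the independent episodes and the uniform phase.

For $j\ge B$, the two strings in $\bar a*^j\bar b$ lie in different episodes. The probability is then $B\,P(\bar a)P(\bar b)$ for one residue of $j$ modulo $B$, and zero for the others. So the sums in (R2) are $O(B)$.

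Define $P_0$ by using $g_0$ in (3), with signed weights. A string of length $t$ involves at most $2(t+B)$ records. Its laws under $P[g]$ and $P_0$ therefore differ in $\ell^1$ by at most
$$(1+\delta/2)^{2(t+B)}-1\le4Bt\delta\qquad(t\le1/(4B\delta)).$$

We now exhibit $P_0$ as an OOM. After $s$ steps of an episode, the joint weight of the output and the current record equals (3) times a function $\omega(z_1,\dots,z_s)$. Take as state the numbers $u_I=\mathbb E_z[\omega z^I]$ for $I\in\mathcal S$. They vanish unless $I\subseteq[s]$. Denote the corresponding basis vectors by $e_{s,I}$, for $0\le s<B$. The total weight is the linear functional
$$\sigma u=\tfrac12\Big(u_\emptyset+\sum_I\mathbb E_z[g_0z^I]\,u_I\Big).$$

The symbol $(s,b)$ multiplies $\omega$ by $(1-1/B)(1+bz_s)/2$. The symbol $(s,S,b,I,b')$ replaces $\omega$ by
$$\frac1B\cdot\frac{\sigma u+bu_S/2}{2L}\cdot\frac{1+b'z^I}{2L}, \tag{13}$$
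where the term $b'z^I$ is omitted if $I\not\subseteq[s]$. Both updates map the coordinates at level $s-1$ linearly to those at level $s$, and we let them vanish on the other levels. After step $B$, the state is replaced by its total weight times $e_{0,\emptyset}$. The sum of the operators preserves $\sigma$ and maps $e_{s,\emptyset}$ to $e_{s+1\bmod B,\emptyset}$. So $w=\frac1B\sum_se_{s,\emptyset}$ completes the OOM.

Write $V_0=FH$ as in Appendix A.1. By (13), the rows of $F$ for the symbols $(s,S,\pm1,\emptyset,1)$ differ by the functional $u_S/(2BL^2)$ at level $s-1$. For $s<B$ and $I\subseteq[s]$, the columns of $H$ for $(s,\emptyset,1,I,\pm1)$ differ by $3e_{s,I}/(4B^2L^2)$. The choice $s=B$, $I=\emptyset$ gives $e_{0,\emptyset}$ in the same way. Hence $F$ has a left inverse and $H$ has a right inverse of norm $B^{O(1)}$. This proves (R3) for large $c_0$. □

### A.3 Proof of Proposition 4

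In each array, at least one row equation and one column equation lie outside $U$. Let $f$ and $f'$ be two vectors of row sums, both with total zero, that agree on the rows in $U$. Adding $f+f'$ to a column outside $U$ is a bijection between the solutions of (7) for $f$ and those for $f'$. It changes no entry that occurs in $U$.

Given the shares, the law of the array entries occurring in $U$ therefore depends only on the $f_i$ of the rows in $U$. These involve at most 12 of the 13 shares of each variable. Those shares are independent uniform bits, whichever assignment was shared.

We can thus sample the required law as follows. Draw these shares uniformly. For each array that meets $U$, extend the prescribed row sums to a vector with total zero, using a row outside $U$, and draw a uniform solution. This uses $O(|U|)$ random bits, and enumerating them gives the law exactly. □

### A.4 Proof of Proposition 5

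Draw $r$ independent views from a distribution $p$. Let $J$ be the 0–1 clash matrix and put $q=p^{\mathsf T}Jp$. The theorem of Motzkin and Straus (1965) states that $q\ge1/\alpha$, where $\alpha$ is the largest size of a set of pairwise non-clashing views. Such a set extends to an assignment satisfying $\alpha$ equations. Thus $q\ge1/M$ always, and $q\ge1/((1-\beta)M)$ in the unsatisfiable case. If $p$ is uniform on the views of a solution, then $q=1/M$.

The number of clashing pairs has mean $\mu=\binom r2q\ge R^4$. Each row of $J$ has $O(1)$ ones and $q\ge\|p\|^2$, so $(Jp)_v=O(\sqrt q)$. The variance is therefore at most
$$\mu+r^3\sum_vp_v(Jp)_v^2=O(\mu^{3/2}).$$
By Chebyshev's inequality, the count is within $\beta\mu/4$ of $\mu$ except with probability $O(R^{-2})$. Hence views drawn from a solution pass with probability $1-O(R^{-2})$. In the unsatisfiable case, every $p$ passes with probability $O(R^{-2})$.

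The value $A_0(\psi_\pi^{\otimes r},\psi_\pi^{\otimes r},\psi_\pi^{\otimes2r})$ is the square of the passing probability. Taking its $R$-th power proves the claim about solutions.

The tensor $A_0$ has nonnegative entries and $\|A_0\|_{\rm inj}\le1$. For its Kronecker product with any tensor $A'$, split unit vectors $a,b,c$ into blocks. Then
$$\Big|\sum_{i,j,k}[A_0]_{ijk}\,A'(a_i,b_j,c_k)\Big|\le\|A'\|_{\rm inj}\sum_{i,j,k}[A_0]_{ijk}\|a_i\|\|b_j\|\|c_k\|\le\|A'\|_{\rm inj}\|A_0\|_{\rm inj}.$$
So $\|A\|_{\rm inj}\le\|A_0\|_{\rm inj}^R$. It remains to show that $\|A_0\|_{\rm inj}\le0.99$ in the unsatisfiable case.

This norm is the maximum of $\|\mathrm{Sym}(\Pi a\otimes\Pi b)\|$ over unit vectors $a,b$, which we may take nonnegative. Since $\Pi$ commutes with permutations, we may also take them symmetric and fixed by $\Pi$.

As $a$ is nonnegative, its largest overlap with a complex product of unit vectors is attained at a real one. Banach's (1938) theorem says that a real symmetric multilinear form attains its norm at equal arguments. The overlap is therefore attained at some $\psi^{\otimes r}$. Now $\langle a,\psi^{\otimes r}\rangle^2\le\|\Pi\psi^{\otimes r}\|^2$. The right side is the passing probability for $p_v=\psi_v^2$, so it is $o(1)$. The same holds for $b$.

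For $I\subseteq[r]$, let $\varrho_I^a$ be the partial trace of $aa^{\mathsf T}$ over the factors outside $I$. Harrow and Montanaro (2013; Lemma 2 and Theorem 4 of the arXiv version) prove the following. If all squared overlaps of a unit vector $a$ with products of unit vectors are at most $21/32$, then
$$2^{-r}\sum_I\mathrm{tr}\big[(\varrho_I^a)^2\big]\le501/512 .$$
The range of $\mathrm{Sym}$ is fixed by each swap of the factors $j$ and $r+j$. Projecting onto the larger space fixed by these $r$ swaps, and using the Cauchy–Schwarz inequality, we obtain
$$\|\mathrm{Sym}(a\otimes b)\|^2\le2^{-r}\sum_I\mathrm{tr}\big[\varrho_I^a\varrho_I^b\big]\le501/512<0.99^2 .\qquad\square$$

### A.5 Proof of Proposition 6

Write $v_j=a_j^1\otimes a_j^2\otimes a_j^3$, with factors obtained by normalizing Gaussian vectors. With probability $1-o(1)$, all these Gaussian vectors have norm at least $\sqrt d/2$.

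Put $k=\lceil d\ln d\rceil$. A Gaussian $d\times k$ matrix has spectral norm above $\sqrt d+\sqrt k+s$ with probability at most $e^{-s^2/2}$. Take $s=2\sqrt{k\ln K}$ and a union bound over sets of $k$ columns. With probability $1-o(1)$,
$$\sum_{j\in I}\langle a_j^i,x\rangle^2=O(\ln^2d)\quad\text{for all }|I|=k,\ \text{all }i\text{ and all unit }x. \tag{14}$$

Fix vectors satisfying (14). For an atom $u$, put $t_j=\langle v_j,u\rangle$, and let $I$ index the $k$ largest $|t_j|$. Hölder's inequality gives $\sum_{j\in I}|t_j|^{2/3}=O(\ln^2d)$. Hence
$$\sum_{j\in I}|t_j|\le O(\ln^2d)\max_j|t_j|^{1/3},\qquad|t_j|=O\big((\ln d/d)^{3/2}\big)\ \text{ for }j\notin I .$$

Multiply the $v_j$ by independent fair signs $\epsilon_j$. This changes neither their joint law, nor (14), nor the numbers $|t_j|$. By Hoeffding's inequality, for any constant $c'$,
$$\Big|\sum_{j\notin I}\epsilon_jt_j\Big|=O\Big(\sqrt{d\ln d}\cdot\sqrt K\,(\ln d/d)^{3/2}\Big)=O\big(\sqrt K\ln^2d/d\big)$$
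except with probability $\exp(-c'd\ln d)$. Take a union bound over a $d^{-6}$-net of the atoms, which has $\exp(O(d\ln d))$ elements. Passing from the net to an arbitrary atom changes $\langle A,u\rangle$ by at most $Kd^{-6}$ and $\max_j|t_j|^{1/3}$ by at most $d^{-2}$. Both changes are absorbed by the term $\sqrt K/d$. □
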